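\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\def\R{\mathbb{R}}
\def\N{\mathcal{N}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Levenberg--Marquardt method with singular scaling: quadratic convergence for noisy data and a sharp damping threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For exact data, the Levenberg--Marquardt method with singular scaling and damping $\|F\|^2$ is known to converge quadratically under a completeness condition and an error bound. We extend this theorem to data with noise of level $\delta$, to iteration-dependent scaling matrices satisfying a weaker completeness condition, and to damping $\|F\|^\theta$ with $0<\theta\le2$. For $1\le\theta<3/2$, convergence is quadratic down to the noise level, and the discrepancy principle is met within $1+\log_2\log_2(1/\delta)$ iterations. The exponent $3/2$ is a threshold: a vanishing damping rule $\psi(\|F\|)$ locally meets the discrepancy principle on all such problems if and only if $\psi(\rho)/\rho^{3/2}\to\infty$ as $\rho\to0$. For every $\theta$ we also find the exact worst-case order of the distance from the computed point to the solution selected with exact data. It is $\delta\log\log(1/\delta)$ for $\theta=1$, and no quadratically convergent rule $\psi$ does better.
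\end{abstract}

\section{Introduction}\label{sec:intro}

This paper is concerned with the least-squares problem
\begin{equation}\label{problem}
\min_{x\in\R^n}\ \phi(x):=\tfrac12\|F(x)\|^2
\end{equation}
for a continuously differentiable map $F:\R^n\to\R^m$ with Jacobian $J$. The zeros of $F$ form a non-empty set $X^*$ and need not be isolated. As is usual in inverse problems, only a perturbed residual
\[
F^\delta(x)=F(x)-e,\qquad \|e\|\le\delta,
\]
is available, and it may have no zero at all. We study the iteration
\begin{align}
(J_k^TJ_k+\lambda_kL_k^TL_k)\,d_k&=-J_k^TF^\delta(x_k),\label{s1}\\
x_{k+1}&=x_k+\alpha_kd_k,\label{s2}
\end{align}
with $J_k=J(x_k)$, damping parameters $\lambda_k>0$ and step-sizes $\alpha_k\in(0,1]$. We write $\rho_k=\|F^\delta(x_k)\|$. The \emph{discrepancy principle} \cite{Morozov} stops the iteration once $\rho_k\le\tau\delta$, where $\tau>1$ is fixed.

The matrices $L_k^TL_k$ may be singular. With a fixed $L_k=L$, this is the Levenberg--Marquardt method with singular scaling (LMMSS) of Boos, Gon\c{c}alves and Baz\'an \cite{BGB}. Their main theorem \cite[Theorem~3.4]{BGB} treats exact data, unit steps and $\lambda_k=\rho_k^2$. Under a completeness condition on the pair $(J,L)$ and a local error bound, it gives convergence to a solution and quadratic decrease of $\dist(x_k,X^*)$. For $L=I$ the result is due to Yamashita and Fukushima \cite{YF}. Still for $L=I$ and exact data, Fan and Yuan \cite{FY} proved quadratic convergence of the iterates for $\lambda_k=\rho_k^\theta$ with $1\le\theta\le2$; see \cite{FIS} for the range $0<\theta\le2$ and for later work. The experiments in \cite{BGB} use noisy data and the discrepancy principle. As is pointed out there, they fall outside the local theory. Iteration-dependent scaling is also left open in that paper.

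Two subsequent papers on LMMSS are the closest to ours. Filippozzi et al.~\cite{FBGB1}, following \cite{BGS}, prove local convergence to stationary points with nonzero residual. They require an error bound for the gradient and a bound on a combined measure of nonlinearity and residual size. In our setting these would be hypotheses on the noisy problem, whose objective need not even have a local minimizer near the solution (see Section~\ref{sec:ex2}). In \cite{FBGB2}, the same authors show that LMMSS with Hanke's implicit choice of $\lambda_k$ \cite{Hanke} is a regularization method, without a rate for the error. They assume a tangential cone condition. It forces $J(x)(y-x)=0$ for any two nearby solutions $x,y$, and it fails for the curved solution sets of Section~\ref{sec:examples}.

For the classical method with Hanke's choice, termination in $O(\log(1/\delta))$ iterations is known under H\"older stability estimates, which imply that the solution is locally unique \cite{INN,IN}. Zeng \cite{Zeng} approximates nonisolated solutions from perturbed data by a different method, a truncated Newton iteration that needs the rank of the Jacobian at the solution. That larger damping tolerates larger errors in the linear system \eqref{s1} was shown in \cite{FSW}.

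We show that the hypotheses of \cite{BGB}, imposed on the exact problem only, suffice for noisy data as well, but that the damping exponent then matters. Table~\ref{table} lists the results for $\lambda_k=\rho_k^\theta$. There $N=O(\log\log(1/\delta))$ is the stopping index defined in \eqref{stop}, and $\hat x$ is the limit of the iteration with exact data and the same starting point. The last column is of interest because the purpose of $L$ is to select one solution among many.

\begin{table}[h]
\centering
\caption{Local behavior of LMMSS with $\lambda_k=\rho_k^\theta$. The last two columns give sharp worst-case orders.}\label{table}
\begin{tabular}{lccc}
\toprule
Exponent & Order of convergence & $\dist(x_N,X^*)$ & $\|x_N-\hat x\|$\\
\midrule
$0<\theta<1$ & $1+\theta$ & $\delta$ & $\delta$\\
$\theta=1$ & $2$ & $\delta$ & $\delta\log\log(1/\delta)$\\
$1<\theta\le3/2$ & $2$ & $\delta$ & $\delta^{2-\theta}$\\
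$3/2<\theta\le2$ & $2$ & $\delta^{2/(2\theta-1)}$ & $\delta^{1/(2\theta-1)}$\\
\bottomrule
\end{tabular}
\end{table}

In particular, with the damping $\rho_k^2$ of \cite{BGB,YF} the iteration can cycle forever at a distance of order $\delta^{2/3}$ from $X^*$. To the best of our knowledge, the threshold $3/2$ and the sharp error orders for $\theta\ge1$ are new also for $L=I$. For $\delta=0$, our main theorem contains that of \cite{BGB}. It strengthens it by admitting variable $L_k$, by allowing $J$ and $L$ to have common null vectors at the solution, and by giving quadratic convergence of the iterates themselves.

Section~\ref{sec:pre} sets out the assumptions and some matrix estimates. Section~\ref{sec:local} contains the convergence theorem, the error estimate and the threshold theorem. A line-search version is treated in Section~\ref{sec:global}. The lower bounds come from two examples in Section~\ref{sec:examples}, and Section~\ref{sec:final} concludes.

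\section{Preliminaries and auxiliary results}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean and spectral norms and $B(x,r)$ for a closed ball. The null space, range and pseudoinverse of a matrix $A$ are $\N(A)$, $\mathcal R(A)$ and $A^+$. A point of $X^*$ nearest to $x$ is denoted by $\bar x$. There is no restriction on $m$, $n$ or the rank of $L_k$. The letters $C$ and $c$ stand for positive constants that may change from line to line. In Sections~\ref{sec:pre} and~\ref{sec:local} they depend only on $\theta$, $\tau$ and the constants in the assumptions below. We fix $x^*\in X^*$.

\begin{assumption}\label{A1}
There are $R,c_1,c_F>0$ such that $\|J(x)-J(y)\|\le c_1\|x-y\|$ and $\|J(x)\|\le c_F$ for all $x,y\in B(x^*,3R)$.
\end{assumption}

On this ball, the remainder $T(y,x)=F(y)-F(x)-J(x)(y-x)$ then satisfies
\begin{equation}\label{taylor}
\|T(y,x)\|\le\tfrac{c_1}{2}\|y-x\|^2.
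\end{equation}
In \cite{BGB} a bound of the form \eqref{taylor} is assumed instead. It implies Assumption~\ref{A1} on a smaller ball, as one sees by taking $\|h\|=\|x-y\|$ in the identity
$(J(x)-J(y))h=T(x+h,y)-T(x+h,x)-T(x,y)$.

\begin{assumption}[Error bound]\label{A2}
There is $c_2>0$ such that $c_2\dist(x,X^*)\le\|F(x)\|$ for all $x\in B(x^*,3R)$.
\end{assumption}

Both assumptions persist when $R$ is decreased, so we take $R\le c_2/(2c_1)$.

\begin{assumption}[Damped completeness]\label{A3}
There are $\ell,\gamma>0$, independent of $x_0$, $e$ and $\delta$, such that every iteration performed with $x_k\in B(x^*,R)$ and $0<\lambda_k\le1$ satisfies $\|L_k\|\le\ell$ and
\[
\|J_kv\|^2+\lambda_k\|L_kv\|^2\ge\gamma\lambda_k\|v\|^2,\qquad\forall v\in\R^n.
\]
\end{assumption}

Under this assumption \eqref{s1} has a unique solution. For $L_k=L$, the assumption follows from the \emph{completeness condition}
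\begin{equation}\label{CC}
\|J(x)v\|^2+\|Lv\|^2\ge\gamma\|v\|^2,\qquad\forall x\in B(x^*,R),\ v\in\R^n,
\end{equation}
which is required on all of $\R^n$ in \cite{BGB}. By continuity, \eqref{CC} holds for some $R$ and $\gamma$ exactly when $\N(J(x^*))\cap\N(L)=\{0\}$.

We begin with a quantitative form of the fact, due to Behling and Iusem \cite{BI}, that an error bound makes the rank of $J$ locally constant on $X^*$.

\begin{lemma}\label{gap}
Under Assumptions~\ref{A1} and~\ref{A2}, if $z\in X^*\cap B(x^*,2R)$, then every nonzero singular value of $J(z)$ is at least $c_2$.
\end{lemma}

\begin{proof}
Let $J(z)v=\sigma u$ and $J(z)^Tu=\sigma v$, with $\sigma>0$ and unit vectors $u,v$. For $0<t\le R/2$, let $z_t\in X^*$ be nearest to $z+tv$. Then $\|z_t-z\|\le2t$, and \eqref{taylor} gives $\|J(z)(z_t-z)\|\le2c_1t^2$. Hence $|v^T(z_t-z)|\le2c_1t^2/\sigma$, and
\[
c_2\big(t-2c_1t^2/\sigma\big)\le c_2\|z+tv-z_t\|\le\|F(z+tv)\|\le\sigma t+\tfrac{c_1}{2}t^2.
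\]
Divide by $t$ and let $t\to0$.
\end{proof}

In the setting of \cite{BGB}, where $\lambda_k=\|F(x_k)\|^2$, Assumption~\ref{A3} can be checked by a second-order test at $x^*$. The test resembles the 2-regularity conditions of \cite{IKS}. Its proof is deferred to the appendix.

\begin{proposition}\label{second}
Let $F$ be twice continuously differentiable, let Assumptions~\ref{A1} and~\ref{A2} hold, and put $J_*=J(x^*)$. For a fixed matrix $L$, the following are equivalent.
\begin{itemize}
\item[(a)] For some $\gamma>0$ and all $x$ near $x^*$,
\[
J(x)^TJ(x)+\|F(x)\|^2L^TL\succeq\gamma\|F(x)\|^2I.
\]
\item[(b)] $F''(x^*)[u,v]\notin\mathcal R(J_*)$ whenever $J_*u\ne0$ and $0\ne v\in\N(J_*)\cap\N(L)$.
\end{itemize}
\end{proposition}

Completeness makes (b) vacuous. In the example of Section~\ref{sec:ex2}, (b) holds for every $L$, including matrices that violate \eqref{CC}.

The next lemma bounds the operators that make up a step. The idea of separating the small singular values of $J$ from the large ones comes from \cite{FY}.

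\begin{lemma}\label{operators}
Let Assumptions~\ref{A1} and~\ref{A2} hold. Let $x\in B(x^*,R)$, $t=\dist(x,X^*)$, $J=J(x)$, $\lambda>0$ and $\|L\|\le\ell$. Suppose that $A:=J^TJ+\lambda L^TL\succeq\gamma\lambda I$, and put
\[
G=A^{-1}J^T,\qquad Q=I-GJ=\lambda A^{-1}L^TL.
\]
Then
\[
\|Q\|\le C,\qquad\|G\|\le C(1+t/\lambda),\qquad\|JQ\|\le C(\lambda+t),\qquad\|I-JG\|\le1.
\]
\end{lemma}

\begin{proof}
Clearly $\|Q\|\le\ell^2/\gamma$. We have $\bar x\in B(x^*,2R)$ and $\|J-J(\bar x)\|\le c_1t\le c_2/2$. By Lemma~\ref{gap} and Weyl's inequality, each singular value of $J$ is at least $c_2/2$ or at most $c_1t$. Split the singular value decomposition accordingly as $J=J_a+J_b$, with $\|J_a^+\|\le2/c_2$ and $\|J_b\|\le c_1t$. Since $J_a^T=J^TJJ_a^+$,
\[
G=(I-Q)J_a^++A^{-1}J_b^T,
\]
which gives the second bound. The third follows from $JQ=\lambda G^TL^TL$. Finally, $J^TJ\preceq A$ implies $\|JA^{-1/2}\|\le1$, so that $0\preceq JG\preceq I$.
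\end{proof}

\section{Local convergence}\label{sec:local}

Throughout this section $\alpha_k=1$. We first estimate one step for a general damping parameter. Put
\[
w_k=F^\delta(x_k)+J_kd_k,\qquad s_k=\frac{\delta\rho_k}{\lambda_k}.
\]

\begin{lemma}\label{step}
Under Assumptions~\ref{A1}--\ref{A3} there are $c_3,c_4\ge1$, depending only on $c_1,c_2,\ell,\gamma$, with the following property. If $x_k\in B(x^*,R)$, $\delta\le\rho_k$ and $0<\rho_k^2\le\lambda_k\le1$, then
\begin{equation}\label{dw}
\|d_k\|\le c_3(\rho_k+s_k),\qquad\|w_k\|\le\delta+c_3(\lambda_k+\rho_k)\rho_k.
\end{equation}
If also $x_{k+1}\in B(x^*,3R)$, then
\begin{equation}\label{master}
\rho_{k+1}\le\|w_k\|+\tfrac{c_1}{2}\|d_k\|^2\le\delta+c_4\big(\lambda_k\rho_k+\rho_k^2+s_k^2\big).
\end{equation}
\end{lemma}

\begin{proof}
Use the notation of Lemma~\ref{operators} at $x_k$. The error bound gives $t\le(\rho_k+\delta)/c_2\le2\rho_k/c_2$. By \eqref{taylor}, $F^\delta(x_k)=J(x_k-\bar x_k)+p-e$ with $\|p\|\le c_1t^2/2$. Since $d_k=-GF^\delta(x_k)$,
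\begin{align*}
d_k&=-(I-Q)(x_k-\bar x_k)-G(p-e),\\
w_k&=JQ(x_k-\bar x_k)+(I-JG)(p-e).
\end{align*}
Lemma~\ref{operators} yields the bound on $w_k$, and also
\[
\|d_k\|\le C\rho_k+C(1+\rho_k/\lambda_k)(\rho_k^2+\delta)\le C(\rho_k+s_k).
\]
Now \eqref{master} follows from \eqref{taylor} and \eqref{dw}.
\end{proof}

The term $s_k$ has a geometric meaning. The small singular values of $J_k$ can be of order $\rho_k$, and then the noise produces a step of length about $s_k$ nearly tangent to $X^*$. The curvature of $X^*$ turns this step into a residual of order $s_k^2$. When $\rho_k$ is comparable to $\delta$, that residual is small compared with $\rho_k$ only if $\lambda_k\gg\rho_k^{3/2}$.

We now take $\lambda_k=\rho_k^\theta$ with $0<\theta\le2$, and define
\[
q=\min\{2,1+\theta\},\qquad
\beta=\begin{cases}1,&\theta\le3/2,\\ 2/(2\theta-1),&\theta>3/2.\end{cases}
\]
The iteration is stopped at
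\begin{equation}\label{stop}
N=\inf\{k\ge0\mid\rho_k\le\varepsilon\},\qquad\varepsilon=\tau\delta^\beta.
\end{equation}
For $\theta\le3/2$ this is the discrepancy principle. If $\delta=0$ and $N$ is finite, we set $x_k=x_N$ for $k>N$.

\begin{theorem}\label{main}
Let Assumptions~\ref{A1}--\ref{A3} hold with $\lambda_k=\rho_k^\theta$, $0<\theta\le2$. Let $\tau>1$, and if $\theta\ge3/2$ let $\tau\ge1+2c_4$. There are $r,\delta_0,C>0$ such that the following statements hold for all $x_0\in B(x^*,r)$ and $\|e\|\le\delta\le\delta_0$.
\begin{itemize}
\item[(a)] The iterates up to index $N$ are well-defined and lie in $B(x^*,R)$, and
\[
\dist(x_{k+1},X^*)\le C\max\{\dist(x_k,X^*)^q,\ \delta^\beta\},\qquad k<N.
\]
\item[(b)] If $\delta>0$, then
\[
N\le1+\log_q\log_2(1/\delta),\qquad\dist(x_N,X^*)\le(1+\tau)\delta^\beta/c_2.
\]
\item[(c)] If $\delta=0$, then $\{x_k\}$ converges to some $\hat x\in X^*$, and $\|x_{k+1}-\hat x\|\le C\|x_k-\hat x\|^q$ for all $k$.
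\end{itemize}
\end{theorem}

\begin{proof}
Take $\delta_0\le1/16$. Put $\bar s=\delta$ if $\theta\le1$, and $\bar s=\delta^{1+\beta(1-\theta)}$ if $\theta>1$. Then $s_k=\delta\rho_k^{1-\theta}\le\bar s$ whenever $\varepsilon<\rho_k\le1$. If $\theta<3/2$, then $\bar s^2=o(\delta)$. If $\theta\ge3/2$, then $\bar s^2=\delta^\beta$ and $c_4\le(\tau-1)/2$. In both cases, for small $\delta_0$,
\[
\delta+c_4\bar s^2\le\tfrac{\tau+1}{2}\,\delta^\beta=\kappa\varepsilon,\qquad\kappa:=\tfrac12(1+1/\tau)<1.
\]
Let $c_5=2c_4/(1-\kappa)$. If $\varepsilon<\rho_k\le1$ and $x_k,x_{k+1}\in B(x^*,R)$, then \eqref{master} gives
\begin{equation}\label{rec}
\rho_{k+1}\le\kappa\varepsilon+(1-\kappa)c_5\rho_k^q\le\max\{\varepsilon,c_5\rho_k^q\}.
\end{equation}

We have $\rho_0\le\bar\rho:=c_Fr+\delta_0$. Choose $r$ and $\delta_0$ so small that $\eta:=c_5\bar\rho^{\,q-1}\le1/2$; in particular $\bar\rho\le1$. Suppose that $l<N$ and $x_0,\dots,x_l\in B(x^*,R)$. Since $\rho_0,\dots,\rho_l$ exceed $\varepsilon$, \eqref{rec} gives successively
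\begin{equation}\label{geom}
\rho_{k+1}\le c_5\rho_k^q\le\eta\rho_k,\qquad k<l.
\end{equation}
If $\theta\le1$, then $s_j\le\delta\le\rho_j$ for $j\le l$. If $\theta>1$, then \eqref{geom} implies
\begin{equation}\label{back}
s_j\le\eta^{(\theta-1)(l-j)}\,\bar s,\qquad j\le l.
\end{equation}
Summing \eqref{dw}, we obtain a constant $c_6$, independent of $r$ and $\delta_0$, such that
\begin{equation}\label{length}
\sum_{j=k}^{l}\|d_j\|\le c_6(\rho_k+\bar s),\qquad k\le l.
\end{equation}
Decrease $r$ and $\delta_0$ until $r+c_6(\bar\rho+\bar s)\le R$ for all $\delta\le\delta_0$. Then $x_{l+1}\in B(x^*,R)$. By induction, the iterates up to index $N$ lie in this ball, \eqref{rec} holds for all $k<N$, and \eqref{geom}--\eqref{length} hold for all $l<N$.

For $k<N$ we have $\delta<\rho_k/\tau$, and so $(1-1/\tau)\rho_k\le c_F\dist(x_k,X^*)$. For $k\le N$ we have $c_2\dist(x_k,X^*)\le\rho_k+\delta$. Together with \eqref{rec}, these inequalities prove (a).

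Let $\delta>0$ and $l<N$. By \eqref{geom}, the numbers $z_k=c_5\rho_k^{q-1}$ satisfy $z_0\le1/2$ and $z_{k+1}\le z_k^q$ for $k<l$. Hence $\delta\le\delta^{q-1}<z_l\le2^{-q^l}$, that is, $l<\log_q\log_2(1/\delta)$. This bounds $N$, and the rest of (b) follows from $\rho_N\le\varepsilon$.

If $\delta=0$, then $\varepsilon=\bar s=0$. By \eqref{geom} and \eqref{length}, the iterates converge to a zero $\hat x$ of $F$, and
\begin{equation}\label{tail}
\|x_k-\hat x\|\le c_6\|F(x_k)\|.
\end{equation}
Therefore $\|x_{k+1}-\hat x\|\le c_6c_5\rho_k^q\le c_6c_5c_F^q\|x_k-\hat x\|^q$.
\end{proof}

Closeness to $X^*$ does not say which solution is being approximated. The next theorem measures how far the noise moves the iterates along $X^*$. Define
\[
E_\theta(\delta)=\begin{cases}
\delta,&0<\theta<1,\\
\delta\log\log(1/\delta),&\theta=1,\\
\delta^{2-\theta},&1<\theta\le3/2,\\
\delta^{1/(2\theta-1)},&3/2<\theta\le2.
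\end{cases}
\]

\begin{theorem}\label{stability}
In Theorem~\ref{main}, let $L_k=L$ satisfy \eqref{CC}. Let $\hat x$ be the limit of the iteration with exact data and the same $x_0$. After decreasing $r$ and $\delta_0$, we have
\[
\|x_N-\hat x\|\le C\,E_\theta(\delta)
\]
for all $x_0\in B(x^*,r)$, $0<\delta\le\delta_0$ and $\|e\|\le\delta$.
\end{theorem}

\begin{proof}
We keep the notation of the previous proof, and note that $\varepsilon+\bar s\le CE_\theta(\delta)$. Let $\{y_k\}$ be the sequence for exact data, and put $h_k=x_k-y_k$, so that $h_0=0$. Let $K$ be the first index with $\|h_K\|>\rho_K$ or $K=N$. Then $\rho_K\le\max\{\varepsilon,\|h_K\|\}$ and $\|F(y_K)\|\le\rho_K+\delta+c_F\|h_K\|$. By \eqref{length} and \eqref{tail},
\[
\|x_N-\hat x\|\le\|x_N-x_K\|+\|h_K\|+\|y_K-\hat x\|\le C(\varepsilon+\bar s+\|h_K\|).
\]
It therefore suffices to prove that $\|h_K\|\le CE_\theta(\delta)$.

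\emph{A recursion for $h_k$.} Fix $k<K$. Write $J,\rho,\lambda,d,w,A,G,Q$ for the quantities at $x_k$, and $J',\rho',\lambda',d',w'$ for those of the exact iteration at $y_k$. If $y_k\in X^*$, the last four are zero. We have $\|h_k\|\le\rho$, $\delta\le\rho$ and $|\rho-\rho'|\le c_F\|h_k\|+\delta$. By \eqref{dw} and \eqref{tail},
\begin{equation}\label{primes}
\rho'\le C\rho,\qquad\|d'\|\le C\rho',\qquad\|w'\|\le C(\rho')^q,\qquad\|x_k-\hat x\|\le C\rho.
\end{equation}
Put $\zeta=1-\lambda'/\lambda$. Since $|1-a^\theta|\le C|1-a|$ for $a$ in a bounded subset of $[0,\infty)$,
\begin{equation}\label{zeta}
|\zeta|\rho\le C(\|h_k\|+\delta),\qquad\text{and hence}\qquad\|h_k-\zeta d'\|\le C(\|h_k\|+\delta).
\end{equation}
The two linear systems read
\[
J^Tw+\lambda L^TLd=0,\qquad J'^Tw'+\lambda'L^TLd'=0.
\]
Moreover $w-w'=Jh_{k+1}+p-e+(J-J')d'$, where $p=F(x_k)-F(y_k)-Jh_k$. Subtracting the systems and using $d-d'=h_{k+1}-h_k$, we find
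\begin{equation}\label{hrec}
h_{k+1}=Q(h_k-\zeta d')+Ge+\xi,
\end{equation}
where
\[
\xi=-G\big(p+(J-J')d'\big)-A^{-1}(J-J')^Tw'.
\]
Here $\|p\|\le C\rho\|h_k\|$, $\|G\|\le C(1+\rho^{1-\theta})$ and $\|A^{-1}\|\le C\rho^{-\theta}$. By \eqref{primes},
\begin{equation}\label{xi}
\|\xi\|\le C(\rho+\rho^{2-\theta})\|h_k\|.
\end{equation}

\emph{The case $\theta>1$.} By \eqref{zeta}--\eqref{xi} and $\delta\le s_k$, we have $\|h_{k+1}\|\le C_0(\|h_k\|+s_k)$, with $C_0$ independent of $r$ and $\delta_0$. Decrease $r$ and $\delta_0$ until $C_0\eta^{\theta-1}\le1/2$. Then \eqref{back} with $l=K-1$ gives
\[
\|h_K\|\le\sum_{j<K}C_0^{K-j}s_j\le2C_0\bar s\le CE_\theta(\delta).
\]

\emph{The case $\theta\le1$.} Here we cannot afford to lose a constant factor at each step. Let $\hat J=J(\hat x)$, let $P$ be the orthogonal projector onto $\N(\hat J)$, and put $W=PL^TL$. We claim that
\begin{equation}\label{normeq}
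\|h\|\le C(\|Wh\|+\|\hat Jh\|),\qquad\forall h\in\R^n.
\end{equation}
Indeed, write $h=a+b$ with $a=Ph$. Lemma~\ref{gap} gives $\|b\|\le\|\hat Jh\|/c_2$, and \eqref{CC} gives
\[
\gamma\|a\|^2\le\|La\|^2=a^TL^TL(h-b)\le\|a\|\big(\|Wh\|+\ell^2\|b\|\big).
\]

We estimate the two terms of \eqref{normeq} separately. Since $\rho\le\lambda$, Lemma~\ref{operators} gives $\|G\|\le C$ and $\|JQ\|\le C\lambda$. By \eqref{primes}, $\|J-\hat J\|\le C\rho$, so $\|\hat JQ\|\le C\lambda$. Applying $\hat J$ to \eqref{hrec} yields
\begin{equation}\label{normal}
\|\hat Jh_{k+1}\|\le C(\rho^\theta\|h_k\|+\delta).
\end{equation}
Next, $\|PJ^T\|=\|(J-\hat J)P\|\le C\rho$, and likewise $\|PJ'^T\|\le C\rho'$ by \eqref{tail}. The identity $\lambda L^TLG=J^T(I-JG)$ gives
\[
WG=\lambda^{-1}PJ^T(I-JG),\qquad W(I-Q)=WGJ=\lambda^{-1}PJ^TJQ.
\]
Thus $\|WG\|\le C\rho^{1-\theta}$ and $\|W(I-Q)\|\le C\rho$. Also $\lambda'Wd'=-PJ'^Tw'$ and $q=1+\theta$, so $\|Wd'\|\le C(\rho')^2\le C\rho^2$. By \eqref{hrec},
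\[
Wh_{k+1}-Wh_k=-W(I-Q)(h_k-\zeta d')-\zeta Wd'+WGe+W\xi.
\]
With \eqref{zeta} and \eqref{xi}, this gives
\begin{equation}\label{tangent}
\|Wh_{k+1}-Wh_k\|\le C\big(\rho\|h_k\|+\delta\rho^{1-\theta}\big).
\end{equation}
Let $H=\max_{k\le K}\|h_k\|$. Sum \eqref{tangent}, and use \eqref{normeq}, \eqref{normal} and $\sum_{j<N}\rho_j\le2\bar\rho$. The result is
\[
H\le C\bar\rho^{\,\theta}H+C\delta\Big(1+\sum_{j<N}\rho_j^{1-\theta}\Big).
\]
For small $r$ and $\delta_0$, the first term on the right is at most $H/2$. If $\theta<1$, the sum is bounded by \eqref{geom}. If $\theta=1$, it equals $N$, and Theorem~\ref{main}(b) applies. In both cases $H\le CE_\theta(\delta)$.
\end{proof}

The exponent $3/2$ is not specific to power rules. We close the section by characterizing the vanishing damping functions that can be combined with the discrepancy principle.

\begin{definition}\label{admissible}
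Fix $\tau>1$. A function $\psi:(0,\infty)\to(0,\infty)$ is \emph{admissible} if, for every $F$, $x^*$ and $L$ satisfying Assumptions~\ref{A1}, \ref{A2} and \eqref{CC}, there are $r,\delta_0>0$ with the following property. For all $x_0\in B(x^*,r)$, $0<\delta\le\delta_0$ and $\|e\|\le\delta$, the iteration with $\lambda_k=\psi(\rho_k)$ reaches $\rho_k\le\tau\delta$ in finitely many steps.
\end{definition}

\begin{theorem}\label{threshold}
Let $\tau>1$, and let $\psi(\rho)\to0$ as $\rho\to0$. Then $\psi$ is admissible if and only if
\begin{equation}\label{crit}
\lim_{\rho\to0}\psi(\rho)/\rho^{3/2}=\infty.
\end{equation}
The condition remains necessary if only polynomial maps $F$ and $L=I$ are considered.
\end{theorem}

\begin{proof}
Assume \eqref{crit}. If $x_k\in B(x^*,R)$ and $\rho_k>\tau\delta$ is small, then $\rho_k^2\le\lambda_k\le1$ and $s_k\le\rho_k^2/\psi(\rho_k)=o(\sqrt{\rho_k})$. Below a fixed value of $\rho_k$, Lemma~\ref{step} therefore gives $\|d_k\|\le\sqrt{\rho_k}\le R$ and $\rho_{k+1}\le\kappa\rho_k$, where $\kappa=(1+1/\tau)/2$. The lengths of such steps add up to at most $\sqrt{\rho_0}/(1-\sqrt\kappa)$. For small $r$ and $\delta_0$, induction shows that the iterates stay in $B(x^*,R)$ and that $\rho_k$ decreases geometrically until $\rho_k\le\tau\delta$. Necessity is proved in Section~\ref{sec:ex1}.
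\end{proof}

\section{Global convergence}\label{sec:global}

Algorithm~\ref{alg} uses the line-search of \cite{BGB,YF} for $\phi^\delta=\frac12\|F^\delta\|^2$, with a fixed $L$ and a damping exponent below the threshold. We first check that it takes unit steps near a solution, including at the last iteration.

\begin{algorithm}[h]
\caption{LMMSS with line-search for noisy data}\label{alg}
\begin{algorithmic}[1]
\Require $x_0$, $L$, $\delta\ge0$, $\tau>1$, $\theta\in(0,3/2)$, $\nu\in(0,1/2)$, $\vartheta,\varsigma\in(0,1)$
\For{$k=0,1,\dots$}
\State If $\rho_k\le\tau\delta$, return $x_k$.
\State Solve \eqref{s1} with $L_k=L$ and $\lambda_k=\rho_k^\theta$.
\State If $\|F^\delta(x_k+d_k)\|\le\vartheta\rho_k$, set $\alpha_k=1$. Otherwise let $\alpha_k$ be the largest $\alpha\in\{1,\varsigma,\varsigma^2,\dots\}$ with
\begin{equation}\label{armijo}
\phi^\delta(x_k+\alpha d_k)\le\phi^\delta(x_k)+\nu\alpha\nabla\phi^\delta(x_k)^Td_k.
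\end{equation}
\State $x_{k+1}=x_k+\alpha_kd_k$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{unit}
If $\theta<3/2$ and $0<\nu<1/2$, then $r$ and $\delta_0$ in Theorem~\ref{main} can be chosen so that \eqref{armijo} holds with $\alpha=1$ for all $k<N$.
\end{proposition}

\begin{proof}
Put $\Delta_k=-\nabla\phi^\delta(x_k)^Td_k=\|J_kd_k\|^2+\lambda_k\|L_kd_k\|^2$. Then
\[
\|w_k\|^2=\rho_k^2-2\Delta_k+\|J_kd_k\|^2\le\rho_k^2-\Delta_k.
\]
For $k<N$ we have $s_k^2\le\rho_k^{4-2\theta}=o(\rho_k)$. Lemma~\ref{step} gives $\|w_k\|\le\rho_k/\tau+o(\rho_k)$ and $\rho_{k+1}\le\|w_k\|+o(\rho_k)$, uniformly as $\rho_k\to0$. Hence
\begin{align*}
\rho_k^2-\rho_{k+1}^2-2\nu\Delta_k&\ge(1-2\nu)(\rho_k^2-\|w_k\|^2)-(\rho_{k+1}^2-\|w_k\|^2)\\
&\ge(1-2\nu)(1-\tau^{-2})\rho_k^2-o(\rho_k^2).
\end{align*}
Since $\rho_k\le c_Fr+\delta_0$, this is positive for small $r$ and $\delta_0$.
\end{proof}

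\begin{theorem}\label{global}
Let $J$ be locally Lipschitz, and let $\Omega=\{x\mid\|F(x)\|\le b\}$ be compact for some $b>\|F(x_0)\|$. Suppose that $\N(J(x))\cap\N(L)=\{0\}$ on $\Omega$, and that every stationary point of $\phi$ in $\Omega$ is a zero of $F$ at which a local error bound holds. Then there are $\delta_0,C>0$ such that, for $0<\delta\le\delta_0$ and $\|e\|\le\delta$, Algorithm~\ref{alg} stops after at most $\log_q\log_2(1/\delta)+C$ iterations at a point within $C\delta$ of $X^*$. For $\delta=0$ it stops at a solution or converges to one with order $q$.
\end{theorem}

\begin{proof}
Cover the compact set $X^*$ by finitely many open balls on which Theorem~\ref{main} and Proposition~\ref{unit} apply, and let $V$ be their union. It suffices to bound the number of iterations before an iterate enters $V$, uniformly for small $\delta$.

Since $\rho_k$ is non-increasing, $\|F(x_k)\|\le\|F(x_0)\|+2\delta\le b$ for small $\delta$. On the compact set $\Omega\setminus V$, both $\|F^\delta\|$ and $\|\nabla\phi^\delta\|$ lie between positive constants for small $\delta$. The same is then true of the eigenvalues of the matrix in \eqref{s1}. So $x_k\in\Omega\setminus V$ implies $c\le\|d_k\|\le C$ and $\Delta_k\ge c\|d_k\|^2$.

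On a ball containing all the resulting segments $[x_k,x_k+d_k]$, the gradient $\nabla\phi^\delta$ has a Lipschitz constant $\Lambda$ independent of $e$. Thus \eqref{armijo} holds for $\alpha\le\min\{1,2(1-\nu)c/\Lambda\}$, and $\alpha_k$ is bounded away from zero. Whichever test accepts the step, $\phi^\delta$ decreases by a fixed positive amount. This can happen only a bounded number of times.
\end{proof}

\section{Examples and sharpness of the results}\label{sec:examples}

We now give two analytic problems with $x^*=0$. The first proves that the threshold $3/2$ and the accuracy $\delta^\beta$ are exact. The second proves that Theorem~\ref{stability} is sharp, and that a line-search does not repair the choice $\lambda_k=\rho_k^2$. An accuracy better than $\delta$ is already impossible for $F(x)=x$.

\subsection{Example 1: cycles above the noise level}\label{sec:ex1}

Identify $\R^4$ with $\mathbb C^2$ and $\R^3$ with $\mathbb C\times\R$. For $M>0$, $\chi\in\{0,1\}$ and $x=(u,v)$, let
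\begin{equation}\label{ex1}
F(x)=\big(g,\ \re(gv)\big),\qquad g=u+Mv^2,\qquad\|Lx\|^2=\chi|u|^2+|v|^2.
\end{equation}
The scaling is singular for $\chi=0$, and $\chi=1$ gives the classical method. A zero component may be appended to $F$ to have $m=n$. Since $\dist(x,X^*)\le|g|\le\|F(x)\|$ and $\N(J(0))=\{u=0\}$, Assumptions~\ref{A1}, \ref{A2} and \eqref{CC} hold. The following lemma is proved in the appendix.

\begin{lemma}\label{cycle}
For problem \eqref{ex1} there are $\rho_*,C_*>0$ with the following property. If $0<\rho\le\rho_*$ and $0<\lambda\le\frac14\sqrt M\rho^{3/2}$, then there are $x_0$ and $e$ with
\[
\|x_0\|\le C_*\sqrt\rho,\qquad\|e\|\le\frac{2\lambda}{\sqrt{M\rho}}+C_*\rho^{3/2},
\]
such that the iteration with $\alpha_k=1$ and $\lambda_k=\lambda$ has period three, and $\rho_k=\rho$ for all $k$.
\end{lemma}

\begin{proof}[Proof of necessity in Theorem~\ref{threshold}]
If \eqref{crit} fails, then $\psi(\rho)\le K\rho^{3/2}$ for some $K>0$ along a sequence $\rho\to0$. Apply Lemma~\ref{cycle} along this sequence with $M=(4\tau K)^2$ and $\lambda=\psi(\rho)$. As the residual norm is constant, the cycle is an orbit of the rule $\lambda_k=\psi(\rho_k)$. For small $\rho$,
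\[
\|e\|\le\frac{\rho}{2\tau}+C_*\rho^{3/2}\le\delta:=\frac{2\rho}{3\tau}.
\]
Both $x_0$ and $\delta$ tend to zero with $\rho$, and $\rho_k=\rho>\tau\delta$ for every $k$. Hence $\psi$ is not admissible.
\end{proof}

In particular, for $\theta=3/2$ the constant $\tau$ in Theorem~\ref{main} must depend on the problem. For larger $\theta$, no stopping rule can improve the worst-case accuracy.

\begin{proposition}\label{floor}
Consider \eqref{ex1} with $M=1$, $\alpha_k=1$ and $\lambda_k=\rho_k^\theta$, $3/2<\theta\le2$. For every small $\delta>0$ there are $\|e\|\le\delta$ and $\|x_0\|\le C\delta^{\beta/2}$ such that $\dist(x_k,X^*)\ge c\,\delta^\beta$ for all $k$.
\end{proposition}

\begin{proof}
Define $\rho$ by $\delta=(2+C_*)\rho^{\theta-1/2}$, so that $\rho=(\delta/(2+C_*))^\beta$. For small $\delta$, Lemma~\ref{cycle} applies with $\lambda=\rho^\theta$ and gives $\|e\|\le\delta$. Along the cycle, $c_F\dist(x_k,X^*)\ge\rho-\delta\ge\rho/2$.
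\end{proof}

\subsection{Example 2: drift along the solution set}\label{sec:ex2}

For $M\ge1$ and $x=(u,v)\in\R^2$, let
\begin{equation}\label{ex2}
F(x)=g\begin{pmatrix}\cos v\\ \sin v\end{pmatrix},\quad g=u+M(u^2+v^2),\quad L=\begin{pmatrix}0&1\end{pmatrix},\quad e=\begin{pmatrix}0\\ \delta\end{pmatrix}.
\end{equation}
The solution set is a circle of radius $1/(2M)$ through the origin, and $\|F(x)\|=|g|\ge\frac12\dist(x,X^*)$. On $U=B(0,1/(4M))$ we have
\[
\|\nabla g-(1,0)^T\|\le\tfrac12,\qquad|g|\le\tfrac32\|x\|\le1,\qquad|\sin v|\le\tfrac14,\qquad\cos v\ge\tfrac34.
\]
Assumptions~\ref{A1}, \ref{A2} and \eqref{CC} hold, and we take $B(0,R)\subset U$. Since $J(0)=\operatorname{diag}(1,0)$ and $F_2(x)=uv+O(\|x\|^3)$, condition (b) of Proposition~\ref{second} holds for this $F$ with any scaling matrix, even with $(1\ \ 0)$, for which \eqref{CC} fails. Note also that $2\phi^\delta=g^2-2\delta g\sin v+\delta^2$. For $\delta>0$, the only stationary point of this function in $U$ is a saddle point at the origin.

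Use the orthonormal basis $(\cos v,\sin v)$, $(-\sin v,\cos v)$ of the residual space. The direction $d=(d_u,d_v)$ at $x\in U$ minimizes
\[
(g-\delta\sin v+\nabla g^Td)^2+(g\,d_v-\delta\cos v)^2+\lambda d_v^2.
\]
The variable $d_u$ occurs only in the first term, which therefore vanishes at the minimizer. Writing $g_k=g(x_k)$, we obtain for $x_k\in U$
\begin{align}
v_{k+1}&=v_k+\alpha_k\,\frac{\delta g_k\cos v_k}{g_k^2+\lambda_k},\label{vrec}\\
g_{k+1}&=(1-\alpha_k)g_k+\alpha_k\delta\sin v_k+M\alpha_k^2\|d_k\|^2.\label{grec}
\end{align}
Suppose that $g_0>0$ and $v_0\ge0$. As long as the iterates are in $U$, $g_k$ stays positive, $v_k$ is non-decreasing, and
\begin{equation}\label{facts}
|\rho_k-g_k|\le\delta,\qquad\rho_k^2\le g_k^2+\delta^2,\qquad\|d_k\|\ge g_k/2\ \text{ if }g_k\ge\delta.
\end{equation}
The last bound comes from $\frac32\|d_k\|\ge g_k-\delta\sin v_k$.

Take first $M=1$, $\alpha_k=1$ and a fixed $x_0=(u_0,0)$ with small $u_0>0$. For exact data $v_k=0$ for all $k$, so the solution selected in $U$ is $\hat x=0$.

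\begin{proposition}\label{lower}
In this setting the following statements hold, with constants that may depend on $x_0$.
\begin{itemize}
\item[(a)] Suppose that $0<\lambda_k\le K\rho_k$ for a fixed $K$. If $\delta>0$ is small and $x_0,\dots,x_k\in U$, then
\[
\|x_k-\hat x\|\ge c\,\delta\log\log(1/\delta).
\]
If moreover $g_k<\sqrt\delta$, then $k\ge\log_2\log_2(1/\delta)-C$.
\item[(b)] For every $\theta\in(0,2]$, the iteration of Theorem~\ref{stability} satisfies
\[
\limsup_{\delta\to0}\|x_N-\hat x\|/E_\theta(\delta)>0.
\]
\end{itemize}
\end{proposition}

\begin{proof}
(a) If $g_k\ge\sqrt\delta$, then $\|x_k\|\ge\frac23\sqrt\delta$, which is more than is claimed. Otherwise let $j\le k$ be the first index with $g_j<\sqrt\delta$. For $i<j$, \eqref{vrec}--\eqref{facts} give
\[
g_{i+1}\ge\frac{g_i^2}{4},\qquad v_{i+1}-v_i\ge\frac{3\delta g_i}{4(g_i^2+2Kg_i)}\ge\frac{3\delta}{4+8K}.
\]
Thus $(g_0/4)^{2^j}\le g_j/4<\sqrt\delta$, so that $j\ge\log_2\log_2(1/\delta)-C$. Finally, $\|x_k\|\ge v_j\ge3\delta j/(4+8K)$.

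(b) For $\theta<1$, the first step already gives $v_N\ge v_1\ge c\delta$. The case $\theta=1$ follows from (a). Let $\theta>1$, and let $D_k$ be the set of $\delta\in[0,\delta_0]$ for which $\rho_i>2\varepsilon$ for $i=0,\dots,k$. These sets decrease with $k$. They are relatively open, since the iterates depend continuously on $\delta$ until the iteration stops. They contain $0$ because $g_i>0$ for exact data, and their intersection is $\{0\}$ by Theorem~\ref{main}(b). Hence, for large $k$, the numbers $\delta_k=\min([0,\delta_0]\setminus D_k)$ are well-defined and positive, and they tend to zero.

Take $\delta=\delta_k$, and let $i\le k$ be the first index with $\rho_i\le2\varepsilon$. Continuity from the left gives $\rho_i=2\varepsilon$. So $i<N$ and $\varepsilon\le g_i\le3\varepsilon$, and \eqref{vrec} yields
\[
\|x_N\|\ge v_{i+1}-v_i\ge\frac{3\delta\varepsilon}{4(9\varepsilon^2+(2\varepsilon)^\theta)}\ge c\,\delta\varepsilon^{1-\theta}=c\,\tau^{1-\theta}E_\theta(\delta).\qedhere
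\]
\end{proof}

For $1\le\theta\le2$ and small $\delta$ we have $\lambda_k\le\rho_k$ and $g_N\le\varepsilon+\delta<\sqrt\delta$. By (a), the iteration count in Theorem~\ref{main}(b) is then exact up to an additive constant.

Part (a) also singles out $\theta=1$. For $F(x)=x$, $L=1$ and exact data, the iteration is $x_{k+1}=\lambda_kx_k/(1+\lambda_k)$. A rule $\lambda_k=\psi(\rho_k)$ can therefore satisfy a quadratic estimate as in Theorem~\ref{main}(c) only if $\psi(\rho)=O(\rho)$. On problem \eqref{ex2}, every such rule has an error of order at least $\delta\log\log(1/\delta)$ for as long as its iterates remain in $U$. The rule $\psi(\rho)=\rho$ attains this order on every problem covered by Theorem~\ref{stability}.

Our last result applies to all step-sizes in $(0,1]$, and thus to the line-search algorithm of \cite{BGB}.

\begin{proposition}\label{linesearch}
Let $\tau>1$, and consider \eqref{ex2} with $M\ge68\tau$ and $\lambda_k=\rho_k^2$. Let $x_0\in U$ satisfy $g_0>0$ and $v_0\ge0$, and let $0<\delta\le32g_0/M$. For any step-sizes $\alpha_k\in(0,1]$, the discrepancy principle is not met before the iterates have left $U$.
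\end{proposition}

\begin{proof}
We show by induction that, as long as the iterates are in $U$,
\begin{equation}\label{inv}
\delta/g_k\le32/M+8v_k.
\end{equation}
In $U$ this implies $\delta/g_k\le34/M\le1/(2\tau)$, and so $\rho_k\ge g_k-\delta>\tau\delta$.

Inequality \eqref{inv} holds for $k=0$. If it holds for $k$, then $g_k\ge\delta$ and $\lambda_k\le2g_k^2$. By \eqref{vrec}, the second component of $d_k$ is at least $\delta/(4g_k)$. Together with \eqref{facts}, this gives $\|d_k\|^2\ge\delta/8$. If $\alpha_k\ge1/2$, then $g_{k+1}\ge M\delta/32$ by \eqref{grec}. If $\alpha_k<1/2$, then
\[
\frac{\delta}{g_{k+1}}\le\frac{\delta}{(1-\alpha_k)g_k}\le(1+2\alpha_k)\frac{\delta}{g_k}\le\frac{\delta}{g_k}+8(v_{k+1}-v_k).
\]
In both cases \eqref{inv} holds for $k+1$.
\end{proof}

\section{Conclusion}\label{sec:final}

We have extended the local quadratic convergence of LMMSS to noisy data, to variable scaling matrices and to a weaker completeness condition. The damping exponents in $[1,2]$ all give the same order for exact data, but they behave differently under noise. The discrepancy principle with a prescribed $\tau$ works on all problems exactly when $\theta<3/2$. Among the quadratically convergent rules $\lambda_k=\psi(\rho_k)$, the choice $\lambda_k=\rho_k$ has the best worst-case order of error relative to the solution selected by $L$.

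The negative results are worst-case statements about curved solution sets, and they do not conflict with the experiments in \cite{BGB}. The positive results are asymptotic in $\delta$. Their constants deteriorate as $c_2\to0$, so they are not uniform over discretizations of an ill-posed problem. We have not extended Theorem~\ref{stability} to variable $L_k$, nor considered inexact solution of \eqref{s1}.

\appendix

\section{Some technical proofs}\label{app}

\begin{proof}[Proof of Proposition~\ref{second}]
Suppose that (b) fails, so that $F''(x^*)[u,v]=-J_*z$ for some $u,v$ as in (b) and some $z$. Put $x_t=x^*+tu$ and $v_t=v+tz$. As $t\downarrow0$ we have $J(x_t)v_t=o(t)$, $Lv_t\to0$ and $\|F(x_t)\|/t\to\|J_*u\|>0$. Hence (a) fails.

Conversely, suppose that (a) fails. Then there are $x_j\to x^*$ with $t_j=\dist(x_j,X^*)>0$, and unit vectors $v_j$, such that $J(x_j)v_j=o(t_j)$ and $Lv_j\to0$. Pass to a subsequence along which $v_j\to v$ and $(x_j-\bar x_j)/t_j\to u$. Then $v$ is a unit vector in $\N(J_*)\cap\N(L)$. Since $F(x_j)/t_j\to J_*u$, the error bound gives $J_*u\ne0$. Moreover,
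\[
J(\bar x_j)v_j/t_j=-\big(J(x_j)-J(\bar x_j)\big)v_j/t_j+o(1)\to-F''(x^*)[u,v].
\]
By Lemma~\ref{gap}, the vectors $z_j=J(\bar x_j)^+J(\bar x_j)v_j/t_j$ are bounded. Any limit point $z$ of $\{z_j\}$ satisfies $J_*z=-F''(x^*)[u,v]$, so (b) fails.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{cycle}]
In this proof a bar denotes complex conjugation. Let $\omega=\exp(2\pi i/3)$ and $S(u,v)=(\bar\omega u,\omega v)$, and take $e=(0,\sigma)$ with $\sigma\in\R$. The isometry $S$ multiplies $g$ by $\bar\omega$ and leaves $gv$ unchanged. So $F^\delta\circ S$ is $F^\delta$ followed by an orthogonal map. Since also $\|LSd\|=\|Ld\|$, the iteration map commutes with $S$. It suffices to find $\sigma$ and $x\ne0$, of the stated sizes, such that $\|F^\delta(x)\|=\rho$ and the direction at $x$ is $Sx-x$.

The direction $d=(d_u,d_v)$ minimizes the strictly convex function
\[
|\Gamma|^2+s^2+\lambda\big(\chi|d_u|^2+|d_v|^2\big),
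\]
where $\Gamma=g+d_u+2Mv\,d_v$ and $s=\re(\Gamma v+g\,d_v)-\sigma$. It is characterized by
\begin{equation}\label{opt}
\Gamma+s\bar v+\chi\lambda d_u=0,\qquad2M\bar v(\Gamma+s\bar v)+s\bar g+\lambda d_v=0.
\end{equation}

Given $z,\mu\in\mathbb C$ with $\mu\ne0$, choose $v$ with $|v|=|\mu|/M$ and $3\arg v=\arg\mu$, and put $u=(z-\mu)\bar v$. Then $Mv^2=\mu\bar v$ and $g=z\bar v$. For $d=Sx-x$, using $(\omega-1)^2=-3\omega$, we have
\begin{gather*}
d_u=(\bar\omega-1)(z-\mu)\bar v,\qquad d_v=(\omega-1)v,\\
\Gamma=g(Sx)-Md_v^2=(\bar\omega z+3\omega\mu)\bar v.
\end{gather*}
Write $\lambda=ab$ with $a,b>0$, and set $\sigma=a+\re(\Gamma v+g\,d_v)$, so that $s=-a$. Insert the first equation of \eqref{opt} into the second and conjugate the result. Then \eqref{opt} becomes
\begin{equation}\label{sys}
\begin{aligned}
\bar\omega z+3\omega\mu&=a-\chi ab(\bar\omega-1)(z-\mu),\\
z&=b(\bar\omega-1)-2\chi b(\omega-1)\mu(\bar z-\bar\mu).
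\end{aligned}
\end{equation}
At $a=b=0$ this is a nonsingular homogeneous linear system for $(z,\mu)$. By the implicit function theorem, \eqref{sys} has a solution that depends smoothly on $(a,b)$ near the origin, with
\[
z=(\bar\omega-1)b+O(a^2+b^2),\qquad3\omega\mu=a-i\sqrt3\,b+O(a^2+b^2).
\]

Now let $b$ range over $[\frac12\sqrt{M\rho},\,2\sqrt{M\rho}]$, and put $a=\lambda/b$. Then $a\le2\lambda/\sqrt{M\rho}\le\rho/2$. Uniformly in $b$ and $\lambda$, as $\rho\to0$,
\[
|z|=\sqrt3\,b+O(\rho),\qquad|\mu|=b/\sqrt3+O(\rho).
\]
In particular $\mu\ne0$, $0<\|x\|=O(\sqrt\rho)$, and
\[
|g|=\frac{|z||\mu|}{M}=\frac{b^2}{M}+O(\rho^{3/2}),\qquad gv=O(\rho^{3/2}),\qquad\sigma=a+O(\rho^{3/2}).
\]
This proves the bounds on $x$ and $e$. The quantities $|g|$, $gv$ and $\sigma$ do not depend on the choice of $\arg v$, so $\|F^\delta(x)\|$ is a continuous function of $b$. For small $\rho$, it is at most $\rho/4+\rho/2+O(\rho^{3/2})<\rho$ at the left endpoint, and at least $4\rho-O(\rho^{3/2})>\rho$ at the right endpoint. It therefore equals $\rho$ for some $b$.
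\end{proof}

\begin{thebibliography}{99}

\bibitem{BGS} R.~Behling, D.~S. Gon\c{c}alves, and S.~A. Santos. Local convergence analysis of the Levenberg--Marquardt framework for nonzero-residue nonlinear least-squares problems under an error bound condition. \emph{J. Optim. Theory Appl.}, 183:1099--1122, 2019.

\bibitem{BI} R.~Behling and A.~Iusem. The effect of calmness on the solution set of systems of nonlinear equations. \emph{Math. Program.}, 137:155--165, 2013.

\bibitem{BGB} E.~Boos, D.~S. Gon\c{c}alves, and F.~S.~V. Baz\'an. Levenberg-Marquardt method with singular scaling and applications. \emph{Appl. Math. Comput.}, 474:128688, 2024. arXiv:2305.07755.

\bibitem{FY} J.~Fan and Y.~Yuan. On the quadratic convergence of the Levenberg-Marquardt method without nonsingularity assumption. \emph{Computing}, 74:23--39, 2005.

\bibitem{FBGB1} R.~Filippozzi, E.~Boos, D.~S. Gon\c{c}alves, and F.~S.~V. Baz\'an. Convergence analysis of Levenberg-Marquardt method with singular scaling for nonzero residue nonlinear least-squares problems. arXiv:2408.10370, 2024.

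\bibitem{FBGB2} R.~Filippozzi, E.~Boos, D.~S. Gon\c{c}alves, and F.~S.~V. Baz\'an. On the regularization property of Levenberg-Marquardt method with singular scaling for nonlinear inverse problems. arXiv:2506.00190, 2025.

\bibitem{FIS} A.~Fischer, A.~F. Izmailov, and M.~V. Solodov. The Levenberg--Marquardt method: an overview of modern convergence theories and more. \emph{Comput. Optim. Appl.}, 89:33--67, 2024.

\bibitem{FSW} A.~Fischer, P.~K. Shukla, and M.~Wang. On the inexactness level of robust Levenberg--Marquardt methods. \emph{Optimization}, 59:273--287, 2010.

\bibitem{Hanke} M.~Hanke. A regularizing Levenberg-Marquardt scheme, with applications to inverse groundwater filtration problems. \emph{Inverse Problems}, 13:79--95, 1997.

\bibitem{IN} A.~Ishida and S.~Nagayasu. Convergence of Levenberg--Marquardt method in Banach spaces. arXiv:2610.39131, 2026.

\bibitem{INN} A.~Ishida, S.~Nagayasu, and G.~Nakamura. Convergence analysis of Levenberg--Marquardt method for inverse problem with H\"older stability estimate. arXiv:2501.08932, 2025.

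\bibitem{IKS} A.~F. Izmailov, A.~S. Kurennoy, and M.~V. Solodov. Critical solutions of nonlinear equations: stability issues. \emph{Math. Program.}, 168:475--507, 2018.

\bibitem{Morozov} V.~A. Morozov. \emph{Methods for Solving Incorrectly Posed Problems}. Springer, 1984.

\bibitem{YF} N.~Yamashita and M.~Fukushima. On the rate of convergence of the Levenberg-Marquardt method. In \emph{Topics in Numerical Analysis}, Computing Supplementa 15, pages 239--249. Springer, 2001.

\bibitem{Zeng} Z.~Zeng. A Newton's iteration converges quadratically to nonisolated solutions too. arXiv:2101.09180, 2021.

\end{thebibliography}

\end{document}
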